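Claude

*Autonomous unpublished manuscript*

DATA ANALYSIS

# An Elementary Computation of the Rademacher Penalty for Contrast Features Selection

**Abstract**—The Rademacher penalty used in the method of contrasting distributions is given by an explicit formula due to Tsurko and Michalski. Its published proof analyzes the stationary points of a Lagrangian for a nonconcave objective function. We derive the formula, including both cases of the underlying extremal problem, from the inequalities $\ln t\leqslant t-1$ and $\prod(1+u_i)\geqslant 1+\sum u_i$, $u_i\geqslant0$. The proof needs no optimality conditions and no additional assumptions. An example clarifies the class of histograms for which the formula is exact.

## 1. INTRODUCTION

In technical diagnostics and biological research, informative features often have to be chosen from a long list on the basis of a small sample. A set of features may then separate the classes well merely by chance, so its empirical quality needs a correction. Rademacher penalties [1, 2] provide a correction that adapts to the data. Their use requires solving an extremal problem whose coefficients have random signs.

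Tsurko and Michalski [3] solved this problem explicitly for their method of contrasting distributions. There, one maximizes $\sum a_i\ln p_i$ over probability vectors whose coordinates are bounded from below. Earlier work on such problems falls into three groups.

In the first group, the coefficients are positive and there is no lower bound. The optimal vector is proportional to the coefficients. This is Gibbs' inequality, and its derivation from $\ln t\leqslant t-1$ is a standard device of information theory [4].

The second group adds lower bounds to a convex optimization problem. Some coordinates of the solution lie on the bound, and the others are rescaled by a common factor. Examples are water-filling [5], its application to likelihood maximization [6], and relative entropy projection onto a truncated simplex [7, 8]. In general, one has to search for the coordinates that lie on the bound.

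In the third group, the coefficients have arbitrary signs, so the objective function may be neither concave nor convex. This is the situation in [3], where the maximum is found by writing down the Lagrange system and determining its feasible sets of active constraints. We know of no other proof of the formula. (The method is also the subject of the conference paper [9], whose text we have not seen.)

In this work, we prove the lemma and the theorem of [3] by direct inequalities. The formulas and the maximizing vectors belong to [3]. The tools are the classical proof of Gibbs' inequality and the Weierstrass product inequality [10]. Our contribution is the observation that these suffice: a term with a nonpositive coefficient satisfies the same linear bound as the terms in Gibbs' inequality, so the lack of concavity causes no difficulty.

## 2. PENALTY IN THE METHOD OF CONTRASTING DISTRIBUTIONS

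### 2.1. Histograms and Empirical Risk

Fix a partition of the feature space into cells $\sigma_1,\ldots,\sigma_k$. For $y=0,1$, let $x_1^y,\ldots,x_{\ell_y}^y$ be the observations of class $y$, of which $n_i^y$ lie in $\sigma_i$, and put $\bar y=1-y$. The method evaluates a pair of histograms by the empirical risk

$$\mathrm M_e(\varphi_0,\varphi_1)=-\frac1{\ell_0+\ell_1}\sum_{i=1}^k\left(n_i^1\ln\varphi_0(i)+n_i^0\ln\varphi_1(i)\right),$$

taken at the Bayesian estimates $\varphi_y^b(i)=(n_i^y+1)/(\ell_y+k)$. These estimates are bounded away from zero, which leads to the simplex

$$\Gamma(c)=\Big\{p\in\mathbb R^k:\ p_i\geqslant c\ \text{ for all } i,\quad \sum_{i=1}^kp_i=1\Big\}$$

and to the class of pairs

$$F=\{(\varphi_0,\varphi_1):\ \varphi_{\bar y}\in\Gamma(c_y),\ y=0,1\},\qquad 0<c_y\leqslant\frac1{k+\ell_y}.\tag{1}$$

Two choices of the lower bound occur in [3]. The lemma there uses $c_y=1/(k+\ell_y)$, while formula (3) there uses $c_0=c_1=1/(k+\max(\ell_0,\ell_1))$. Condition (1) covers both.

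In [3], $F$ is called the class of Bayesian histogram estimates, and the proofs maximize over the whole simplex, separately for each histogram. Definition (1) records this meaning. Section 3.1 shows that the formula would be false if $F$ were restricted to histograms with integer counts.

### 2.2. Rademacher Complexity

Attach a sign $\delta_j^y=\pm1$ to every observation. In applications the signs are random, but everything below holds for each choice of them. Let $\Delta_i^y$ be the sum of the signs of the observations of class $y$ in $\sigma_i$, and let $\Delta^y=(\Delta_1^y,\ldots,\Delta_k^y)$. Since $|\Delta_i^y|\leqslant n_i^y$, we have

$$\Delta^y\in\mathbb Z^k,\qquad\sum_{i=1}^k|\Delta_i^y|\leqslant\ell_y.\tag{2}$$

The Rademacher penalty is

$$R(F)=\frac1{\ell_0+\ell_1}\sup_{(\varphi_0,\varphi_1)\in F}\left|\sum_{i=1}^k\Delta_i^1\ln\varphi_0(i)+\sum_{i=1}^k\Delta_i^0\ln\varphi_1(i)\right|.\tag{3}$$

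The results of [3] take the following form in this notation.

**Lemma.** *Let $a\in\mathbb Z^k$, $\sum_i|a_i|\leqslant\ell$, and $0<c\leqslant1/(k+\ell)$. Then the maximum*

$$Q(c,a)=\max_{p\in\Gamma(c)}\sum_{i=1}^ka_i\ln p_i$$

*is given as follows:*

- *if all $a_i\leqslant0$ and $a_j$ is a largest coefficient, then*

$$Q(c,a)=a_j\ln\big(1-c(k-1)\big)+\sum_{i\neq j}a_i\ln c;\tag{4}$$

- *if some $a_i>0$, then, with $S$ the sum of the positive coefficients and $s$ the number of the nonpositive ones,*

$$Q(c,a)=\sum_{i:\,a_i\leqslant0}a_i\ln c+\sum_{i:\,a_i>0}a_i\ln\frac{a_i(1-cs)}S.\tag{5}$$

**Theorem.** *For any samples and any signs, the penalty of class (1) equals*

$$R(F)=\frac1{\ell_0+\ell_1}\max\left\{Q(c_0,\Delta^0)+Q(c_1,\Delta^1);\ Q(c_0,-\Delta^0)+Q(c_1,-\Delta^1)\right\},\tag{6}$$

*where each of the four values of $Q$ is given by (4) or (5).*

The value $Q(c_y,\pm\Delta^y)$ is denoted by $Q(F,\pm\Delta^y)$ in [3], so (6) is formula (7) of that paper. The Appendix contains complete proofs of both statements.

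## 3. AN EXAMPLE AND A COMPARISON OF PROOFS

### 3.1. Histograms with Two Cells

Take $k=2$, $\ell_0=\ell_1=3$, and $c_0=c_1=1/5$. Suppose that each class has two observations in $\sigma_1$ and one in $\sigma_2$, and that all signs are $+1$ in class 0 and $-1$ in class 1. Then $\Delta^0=(2,1)=-\Delta^1$, and the expression under the absolute value in (3) is $\ln\big(g(\varphi_1)/g(\varphi_0)\big)$, where $g(p)=p_1^2p_2$. Formulas (4)–(6) give

$$Q(1/5,\Delta^0)=\ln\frac4{27},\qquad Q(1/5,-\Delta^0)=\ln\frac{125}4,\qquad R(F)=\frac16\ln\frac{125}{27}.$$

A Bayesian estimate built from three observations has $p_1\in\{1/5,2/5,3/5,4/5\}$. The corresponding values of $125g(p)$ are $4,12,18,16$. Hence the penalty of any class of pairs of such estimates is at most $\frac16\ln\frac92$, which is less than $R(F)$.

Thus, equality (6) must be understood for class (1). With $c_0=c_1=1/(k+\max(\ell_0,\ell_1))$, this class contains all pairs of Bayesian estimates on the given partition with the given sample sizes, so (6) bounds their penalty from above. An upper bound is what the average risk estimate in [3] requires of the penalty.

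### 3.2. Comparison with the Original Proof

The passage from the lemma to the theorem is immediate, and we make it in the same way as [3]. All the work lies in the lemma, whose two proofs are compared in the table.

**Table.** Steps in the proof of the lemma

| Case | Proof in [3] | Present proof |
|---|---|---|
| No positive coefficients | Reduce to the vertices of the simplex, which rests on convexity; compare the vertices | Chain of inequalities (A.1) |
| Some positive coefficient | Order the coefficients; introduce $k+1$ multipliers; solve the Lagrange system for an arbitrary active set; consider both signs of the sum of the remaining coefficients; exclude all active sets but one | Check that one vector is feasible; sum inequality (A.2) |

## 4. CONCLUSION

We have obtained the Tsurko–Michalski formula for arbitrary partitions, sample sizes, and signs from two elementary inequalities. The proposed maximizer is compared directly with every point of the simplex. As a result, the proof needs neither a prior existence argument nor a classification of stationary points.

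The proof also shows why the answer is explicit. Properties (2) and the upper bound on $c$ are used only to ensure that the proposed maximizer lies in the simplex. They guarantee that rescaling the positive coefficients never takes a coordinate below $c$, so the search needed in general water-filling problems does not arise.

## APPENDIX

**Proof of Lemma.** Let $p\in\Gamma(c)$ be arbitrary.

Suppose first that $a_i\leqslant a_j\leqslant0$ for all $i$. Write $p_i=c(1+u_i)$. The condition $p\in\Gamma(c)$ means that all $u_i\geqslant0$ and $\sum_iu_i=m$, where $m=1/c-k\geqslant0$. Expanding the product gives $\prod_i(1+u_i)\geqslant1+m$, and therefore

$$\sum_{i=1}^ka_i\ln(1+u_i)\leqslant a_j\sum_{i=1}^k\ln(1+u_i)\leqslant a_j\ln(1+m).\tag{A.1}$$

Equality holds throughout when $u_j=m$ and the other $u_i$ vanish. Adding $\sum_ia_i\ln c$ and using $c(1+m)=1-c(k-1)$, we obtain (4).

Suppose now that some coefficient is positive. Put

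$$h=\frac{1-cs}S,\qquad q_i=\begin{cases}ha_i,&a_i>0,\\ c,&a_i\leqslant0.\end{cases}$$

From $c(S+s)\leqslant c(\ell+k)\leqslant1$ we get $h\geqslant c$. Positive integers are at least one, so all $q_i\geqslant c$. Also $\sum_iq_i=hS+cs=1$, and thus $q\in\Gamma(c)$. For every $i$,

$$ha_i\ln\frac{p_i}{q_i}\leqslant p_i-q_i.\tag{A.2}$$

Indeed, for $a_i>0$ this is the inequality $\ln t\leqslant t-1$ at $t=p_i/q_i$, multiplied by $q_i$. For $a_i\leqslant0$ we have $p_i\geqslant c=q_i$, so the left-hand side is nonpositive and the right-hand side is nonnegative.

The right-hand sides of (A.2) sum to zero and $h>0$, so $\sum_ia_i\ln p_i\leqslant\sum_ia_i\ln q_i$. The maximum is therefore attained at $q$, and its value is (5). The lemma is proved.

**Proof of Theorem.** Let $A$ be the expression under the absolute value in (3). Its two sums depend on $\varphi_0\in\Gamma(c_1)$ and $\varphi_1\in\Gamma(c_0)$, respectively, and these vary independently. Hence, for each $\varepsilon=\pm1$,

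$$\sup_F(\varepsilon A)=Q(c_0,\varepsilon\Delta^0)+Q(c_1,\varepsilon\Delta^1).$$

By (1) and (2), the lemma applies to each term, with $a=\varepsilon\Delta^y$, $\ell=\ell_y$, and $c=c_y$. Since $|A|=\max\{A,-A\}$, taking the larger of the two suprema and dividing by $\ell_0+\ell_1$ gives (6). The theorem is proved.
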